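# Lower Bounds for Bi-Directional Interior Methods Started Away from the Central Trajectory

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gonzaga observed that the classical primal interior methods all move in the plane spanned by two vectors, the projected cost and the projected vector of ones. We prove lower bounds that hold for every rule for choosing a point in this plane, even a rule that knows the solution. The starting point is prescribed and non-central, and its condition is measured by a number $L$.

We construct linear programs with $n$ variables and $L=O(\ln n)$ on which halving the optimality gap takes $\Omega(n/\ln^2 n)$ iterations. The steps are subject to one restriction, which is met by trust regions of fixed radius less than one, and by Newton or affine scaling steps cut at a fixed fraction of the distance to the boundary. If one quadratic cone constraint is allowed, no restriction on the steps is needed and the bound is $\Omega(nL)$. The first bound is optimal up to logarithmic factors and the second up to a constant. With a third direction, $O(\sqrt n\,L)$ iterations are known to suffice.

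## 1 Introduction

Gonzaga [7] showed that Karmarkar's method [11], affine scaling, the barrier method and a method based on a conic function can all be applied to a linear program as it stands, with no transformation. All of them then step along a combination of two vectors $c_p$ and $e_p$. What separates them is the rule that selects a lower bound or a penalty multiplier, and a step length. He proposed to search the whole plane, and identified the choice of the parameter as the remaining issue.

Near the central trajectory there are rules that need $O(\sqrt n\,L)$ iterations. From an arbitrary interior point the classical bound is $O(nL)$. We ask whether a better rule could close this gap, and reach the following conclusions.

- For linear programs, no choice of lower bounds, multipliers and moderate step lengths gives a bound $O(n^{1-\epsilon}L^k)$ from arbitrary starting points, for any $\epsilon>0$ and any $k$.
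- With one quadratic cone constraint, the order $nL$ is exact for the whole class, including exact line and plane searches.
- The obstacle is the plane itself, since one more projected vector removes it.

**The problem:** We consider

$$\text{minimize } c'x\quad\text{subject to } Ax=b,\ x\ge 0, \tag{1}$$

with $x\in\mathbb R^n$, a bounded feasible set and a given feasible point $x^0>0$. The *gap* at $x$ is $c'x$ minus the optimal value.

**The algorithms:** At a feasible $x>0$ let $X=\mathrm{diag}(x)$, let $P$ be the orthogonal projection onto $Null(AX)$, and put $c_p=PXc$ and $e_p=Pe$, where $e=[1\dots1]'$. A *bi-directional step* leads to any point

$$x^+=x+X(-\alpha c_p+\beta e_p)>0,\qquad \alpha,\beta\in\mathbb R. \tag{2}$$

We make no assumption on how $\alpha$ and $\beta$ are found. The steps need not decrease any function or stay in any neighborhood.

Let $\rho_i=x_i^+/x_i$, and let $\rho_{\rm med}$ be a median of these ratios. For $\Lambda\ge1$, the step is *$\Lambda$-moderate* if

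$$\min\{1+\beta,\ \max_i\rho_i\}\le\Lambda\,\rho_{\rm med}. \tag{3}$$

For a convex feasible set with a self-concordant barrier $F$ of parameter $\nu$, a bi-directional step is a move to any interior point $x^+$ with

$$\nabla^2F(x)(x^+-x)=-\alpha c-\beta\nabla F(x). \tag{4}$$

For $F=-\sum\ln x_i$ on the affine set $Ax=b$, with $\nu=n$, this is (2).

**The size:** Let $\mathrm{sym}(x^0)$ be the largest $s$ such that $x^0+s(x^0-x)$ is feasible for all feasible $x$. We put $L=\ln(\nu/\mathrm{sym}(x^0))$. In (1), if every feasible point satisfies $x\le Mx^0$, then $L\le\ln(nM)$.

**Theorem 1.1** *There is an absolute constant $C$ with the following property. Let $\Lambda\ge1$ and $n\ge3$ be such that*
$$N=\frac{n}{C\Lambda^4\ln^2n}\ge1 .$$
*Then there are a problem (1) with $n$ variables and a starting point with $L=O(\ln n)$ such that, after any sequence of at most $N$ $\Lambda$-moderate bi-directional steps, the gap exceeds half of its initial value.*

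**Theorem 1.2** *Let $E\ge n\ge100$. There is a bounded problem in three variables, with $n+2$ linear inequalities and one quadratic cone constraint, and a starting point with $L=O(\ln E)$, with the following property. After any sequence of at most $\frac n8\ln E$ bi-directional steps for the logarithmic barrier, the gap exceeds half of its initial value.*

**Earlier work:** The closest result we know is due to Powell [13]. He showed that Karmarkar's algorithm can need about $n/20$ iterations on a polygon with $n$ sides. We take from him the idea of trapping the iterates along a polygon. Other lower bounds for particular step rules are in [3], [5] and [15].

Lower bounds that are independent of the step rule have been obtained for methods that stay near the central trajectory. Deza, Nematollahi and Terlaky [6] use redundant constraints, as we do, and obtain nearly $\sqrt n$ iterations. The exponential bounds of [1] and [2] use data of exponential length. Such arguments measure the trajectory itself, so they cannot exceed $O(\sqrt nL)$.

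The quantity that we follow along the iterations is suggested by Bayer and Lagarias [4], who showed that the continuous trajectories are straight lines in gradient coordinates. The two-vector description is developed further in [8]. Methods that recenter by other means, such as [10], are outside our class.

Section 2 collects the tools. Section 3 analyzes one iteration on a family of linear programs, and section 4 selects a member of the family and proves Theorem 1.1. Section 5 proves Theorem 1.2.

## 2 The tools

### 2.1 The search plane

**Lemma 2.1** *If $Ah=0$ and $c'h=0$, then every step (2) satisfies*
$$\sum_{i=1}^n h_i\,\frac{\rho_i-\theta}{x_i}=0,\qquad \theta=1+\beta .$$

**Proof:** The vector $X^{-1}h$ is fixed by $P$ and orthogonal to $Xc$. Take its inner product with $\rho-e=P(\beta e-\alpha Xc)$. ∎

### 2.2 Moderate steps

Fix $r<1$. Each of the following steps satisfies (3), and an algorithm may mix them freely.

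(i) Steps with $\|\rho-e\|_\infty\le r$, for $\Lambda=(1+r)/(1-r)$. This includes spherical trust regions of radius $r$.

(ii) Projective steps, where $x^+$ is a positive multiple of $x+Xh$ with $\|h\|_\infty\le r$, for the same $\Lambda$.

(iii) Steps with $\beta\le1$ and $x^+\ge(1-r)x$, for $\Lambda=2/(1-r)$. This includes affine scaling, and barrier steps no longer than the Newton step, when they cover at most the fraction $r$ of the distance to the boundary.

An exact line search need not be moderate.

### 2.3 Upper bounds

The next lemma is a combination of known results. It shows that our theorems are sharp.

**Lemma 2.2** *The gap can be halved in $O(\nu L)$ bi-directional steps, which are $3$-moderate in the case of problem (1). It can be halved in $O(\sqrt\nu L)$ steps if a multiple of $\nabla F(x^0)$ may be added to the right side of (4).*

**Proof:** Let $s=\mathrm{sym}(x^0)$. The initial gap is at least $s/(1+s)$ times the range of the cost on the feasible set. It is therefore enough to reach a gap of $\epsilon=s/4$ times this range.

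The barrier method of [14, §2.4] does so in $O(\sqrt\nu\ln(\nu/(\epsilon s)))$ short Newton steps. Its first stage approaches the minimizer of $F$ through the functions $F(x)-\mu\nabla F(x^0)'x$. Its second stage follows the central trajectory by bi-directional steps. This gives the second claim.

For the first claim, replace the first stage by damped Newton steps for $F$ of local norm at most $1/2$. Each reduces $F$ by a constant until the second stage can start. Since $F(x^0)-\min F\le\nu\ln(1+1/s)$ by [12, §2.3], there are $O(\nu L)$ of them. ∎

For problem (1), the third direction is the projection of the vector with components $x_i/x_i^0$.

## 3 Linear programs made of tangents

In sections 3 and 4, $\kappa$ is a sufficiently large absolute constant. The constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute and do not depend on $\kappa$. We put
$$a=\lceil\kappa^2\Lambda^2\ln n\rceil$$
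and assume $1000a^2\le n$. In particular $n$ is large.

### 3.1 The problem

Let $T$ be a non-empty set of integers in $[n/16,n/8]$, any two of which differ by at least $a$. For real $y$ and $r\ge a$, comparison with an integral gives

$$\sum_{\tau\in T,\ |\tau-y|\ge a/2}\frac1{|\tau-y|}=O(\kappa^{-2}),\qquad \sum_{\tau\in T,\ |\tau-y|\ge r}\frac1{(\tau-y)^2}\le\frac4{ar}. \tag{5}$$

Put $B=n-|T|-2>n/2$, and consider the following problem in three variables $(t,u,v)$:

$$\begin{array}{ll}\text{minimize}& z=v-2u/B\\ \text{subject to}& x_\tau=t-2\tau u+\tau^2v\ge0\quad(\tau\in T),\\ & v\ge0\quad(\text{repeated }B\text{ times}),\\ &2-z\ge0,\qquad x_\infty=n^5-t\ge0 .\end{array}\tag{6}$$

In terms of its $n$ slacks this is a problem of the form (1).

**Lemma 3.1** *The feasible set of (6) is bounded. For $p\in T$, the starting point $(p^2+1,\,p,\,1)$ has $L=O(\ln n)$. Every feasible point with $z>0$ has a gap larger than half of the gap at this starting point.*

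**Proof:** The constraints give $0\le v\le2+2u/B$, so $u\ge-B$. For $\tau\in T$ they give $n^5\ge t\ge2\tau u(1-\tau/B)-2\tau^2$. Hence all variables and slacks are bounded by $n^{O(1)}$. The starting slacks are at least $1$, so $L=O(\ln n)$.

The point $(n^2,B/2,0)$ is feasible and has $z=-1$, while the starting cost is at most $1$. This gives the last claim. ∎

### 3.2 The marker

We view an interior point through its conical projection onto the plane $v=1$. Define
$$y=\frac uv,\qquad d=\frac tv-y^2,\qquad s_\tau=\frac{x_\tau}v=d+(\tau-y)^2,\qquad\eta=\frac v{x_\infty}.$$
The lines $s_\tau=0$ are tangents to a parabola, and $y$ is the position along it. The cost is $z=v(1-2y/B)$, which is positive when $y\le n/8$.

Define the *depth* $D$ and probabilities $\pi_\tau$ by
$$\frac1D=\sum_{\tau\in T}\frac1{s_\tau},\qquad \pi_\tau=\frac D{s_\tau}.$$
Let $\sigma(\tau)=\tau-\tau^2/B$. On $[0,n/8]$ this function is concave, with slope between $1/2$ and $1$. The *marker* is
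$$q=\frac{\sum_\tau\sigma(\tau)/s_\tau-1}{1/D-\eta}.$$

The marker is the ratio of the derivatives of the barrier along two directions of constant cost, so infinitesimal bi-directional steps leave it fixed. We shall see that it trails the position at a distance of about $D$, and that finite steps tend to drag it forward. An algorithm can gain depth only by leaving the marker behind.

**Lemma 3.2** *Let $a\le g\le n$ and $H=g+D/a$. Suppose that $y\in[n/16,n/8]$, that $D\le n^2$, and that some point of $T$ is within $g$ of $y$. Call $\tau\in T$ near if $|\tau-y|\le16H$. Then:*

*(i) $s_\tau\ge\frac34(\tau-y)^2$ whenever $|\tau-y|\ge2g$;*

*(ii) the near points have total probability at least $2/3$;*

*(iii) $|d|=O(H^2)$, and $s_\tau=O(H^2)$ for near $\tau$;*

*(iv) $1/D>\eta$, and $|\sigma(y)-q-D|\le3g+D/10$.*

**Proof:** Feasibility gives $d>-g^2$, and (i) follows. By (i) and (5), the points that are not near have probability at most $D\cdot\frac43\cdot\frac4{16aH}\le\frac13$. This is (ii).

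There are at most $33H/a$ near points. If $d>0$, each has probability at most $D/d$, so (ii) gives $d\le50HD/a\le50H^2$. This proves (iii).

Since $v/2\le z<2$, we have $v<4$. Then $t=v(d+y^2)=O(n^4)$, so $\eta\le8n^{-5}$ and $\eta D\le 8n^{-3}$. By the definition of $q$,
$$(\sigma(y)-q)(1/D-\eta)=1-\eta\sigma(y)+\sum_\tau\frac{\sigma(y)-\sigma(\tau)}{s_\tau}.$$
The terms with $|\tau-y|<2g$ contribute at most $2g/D$ in absolute value. The others contribute $O(\kappa^{-2})$, by (i) and (5). Multiplying by $D/(1-\eta D)$ gives (iv). ∎

### 3.3 One iteration

Consider a step (2), and mark the quantities at the new point with $+$. Let $\rho_0=v^+/v$. More than half of the slacks equal $v$, so $\rho_{\rm med}=\rho_0$. Put
$$r_\tau=\frac{s_\tau^+}{s_\tau}=\frac{\rho_\tau}{\rho_0},\qquad r_\infty=\frac\eta{\eta^+}=\frac{\rho_\infty}{\rho_0},\qquad\vartheta=\frac{1+\beta}{\rho_0}.$$

The directions $(1,0,0)$ and $(0,-1/2,-1/B)$ keep the cost constant. Along them $x_\tau$ changes at the rates $1$ and $\sigma(\tau)$. Lemma 2.1, multiplied by $v/\rho_0$, gives

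$$\sum_\tau\frac{r_\tau-\vartheta}{s_\tau}=\eta(r_\infty-\vartheta),\qquad\sum_\tau\sigma(\tau)\frac{r_\tau-\vartheta}{s_\tau}=1-\vartheta. \tag{7}$$

**Lemma 3.3** *Let $\psi(r)=(r-1)^2/r$ and $w_\tau=(\sigma(\tau)-q)/s_\tau$. If $q$ and $q^+$ are defined and $q\ge0$, then*
$$(q^+-q)\left(\frac1{D^+}-\eta^+\right)\ge\sum_\tau w_\tau\psi(r_\tau).$$

**Proof:** Put $w_\infty=q\eta\ge0$, and let $i$ range over $T\cup\{\infty\}$. The definition of $q$ says that $\sum w_i=1$. Subtracting $q$ times the first equation of (7) from the second gives $\sum w_ir_i=1$. Since $\psi(r)=r-2+1/r$,
$$\sum_i w_i\psi(r_i)=\sum_i\frac{w_i}{r_i}-1=\sum_\tau\frac{\sigma(\tau)-q}{s_\tau^+}+q\eta^+-1=(q^+-q)\left(\frac1{D^+}-\eta^+\right).$$
Dropping the non-negative term $i=\infty$ completes the proof. ∎

The parameters of the step have disappeared from this inequality. Only the points of $T$ behind the marker contribute negative terms.

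**Definition 3.4** Let $g\ge a$ and $H=g+D/a$. The *window* of an interior point is $I=[\,y-\kappa\sqrt\Lambda H,\ y+\kappa\sqrt\Lambda H\,]$. The point is *$g$-regular* if $I\subset[n/16,n/8]$, every closed subinterval of $I$ of length $g$ meets $T$, and $q\ge0$.

The first two conditions imply the hypotheses of Lemma 3.2, with $D\le an$. In the next three lemmas the point is $g$-regular and the step is $\Lambda$-moderate. We write $\Delta=y^+-y$.

**Lemma 3.5** *We have $D^+\le2\Lambda D\le n^2$, $\ y^+\in I$, $\ |\Delta|=O(\sqrt\Lambda H)$ and $|d^+|=O(\Lambda H^2)$. In particular, Lemma 3.2 applies to the new point with the same $g$.*

**Proof:** We first show that $\sum\pi_\tau r_\tau\le2\Lambda$. By (3), either all $r_\tau\le\Lambda$, and this is clear, or $\vartheta\le\Lambda$. In the second case let $G=\sum\sigma(\tau)/s_\tau$. We have $G\ge1$ because $q\ge0$, so (7) gives
$$\sum_\tau\sigma(\tau)r_\tau/s_\tau=1+\vartheta(G-1)\le\Lambda G .$$
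The values of $\sigma$ on $T$ differ by a factor of at most $2$, and the claim follows.

By Jensen's inequality, $D/D^+=\sum\pi_\tau/r_\tau\ge1/(2\Lambda)$. Also $2\Lambda D\le2\Lambda an\le n^2$.

By Lemma 3.2(ii), some near $\tau$ has $r_\tau\le3\Lambda$. For this $\tau$ we have $s_\tau=O(\Lambda H^2)$ along the whole segment joining the two projected points. At any point of the segment with position $\tilde y\in I$, feasibility gives $\tilde d>-g^2$. Hence $(\tilde y-\tau)^2=O(\Lambda H^2)$ there, and so $|\tilde y-y|=O(\sqrt\Lambda H)$. Since $\kappa$ is large, the segment cannot reach an end of $I$. Thus $y^+\in I$, $|\Delta|=O(\sqrt\Lambda H)$ and $-g^2<d^+\le s_\tau^+=O(\Lambda H^2)$. ∎

**Lemma 3.6** *We have $q^+\ge\min\{q,\ \sigma(y)-g^2\}$. Moreover, if $D\ge g^{3/2}$ then*
$$q^+-q\ge\tfrac14D^+Z,\qquad\text{where } Z=\sum_{\tau\text{ near}}\pi_\tau\psi(r_\tau). \tag{8}$$

**Proof:** Note that $\sqrt g\ge\kappa\Lambda$.

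Suppose first that $D<g^{3/2}$. Then $H\le2g^2/a$, and Lemma 3.5 gives $D^+\le2g^2/\kappa$ and $|\Delta|=O(g^2/\kappa^2)$. By Lemma 3.2(iv) at the new point,
$$q^+\ge\sigma(y)-|\Delta|-1.1D^+-3g\ge\sigma(y)-g^2 .$$

Suppose from now on that $D\ge g^{3/2}$. It remains to prove (8). We have $D\ge\kappa\Lambda g$, hence $\sqrt\Lambda H\le2D/\kappa$ and $\sigma(y)-q\ge0.8D$. Consequently $w_\tau\ge\pi_\tau/2$ for near $\tau$.

The change in $s_\tau$ is an affine function of $\tau$:
$$f(\tau)=s_\tau^+-s_\tau=\xi-2(\tau-y)\Delta,\qquad \xi=d^+-d+\Delta^2 .$$
Put $\delta=|\xi|/D^2+|\Delta|/D$. By Lemmas 3.2(iii) and 3.5, $\delta=O(1/\kappa)$.

*The negative terms.* If $w_\tau<0$, then $y-\tau\ge0.8D$. By Lemma 3.2(i), $|w_\tau|=O(1/(y-\tau))$ and $|r_\tau-1|=|f(\tau)|/s_\tau=O(\delta)$. So $\psi(r_\tau)=O(\delta^2)$, and (5) gives
$$\sum_\tau w_\tau\psi(r_\tau)\ge Z/2-O(\delta^2/\kappa^2).$$
By Lemma 3.3, it suffices to show that $Z=\Omega(\delta^2)$.

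*The positive terms.* We use
$$\psi(r)\ge\tfrac12\min\{(r-1)^2,\ |r-1|\}. \tag{9}$$
Call $\tau$ *good* if $|f(\tau)|\ge\delta s_\tau$. A good point has $\psi(r_\tau)\ge\delta^2/2$.

If $|\xi|\ge D|\Delta|$, then $\delta\le2|\xi|/D^2$. Every near point has $|f(\tau)|\ge|\xi|/2$ and $s_\tau=O(D^2/\kappa^2)$, so it is good. Hence $Z\ge\delta^2/3$.

If $|\xi|<D|\Delta|$, then $\delta<2|\Delta|/D$. Write $f(\tau)=-2(\tau-\hat\tau)\Delta$. A point that is not good satisfies $|\tau-\hat\tau|<s_\tau/D=1/\pi_\tau$. At most one point of $T$ has $|\tau-\hat\tau|<a/2$. By (5), the other points that are not good have total probability $O(\kappa^{-2})$. There are two cases.

- If all $\pi_\tau\le1/2$, the good near points have probability at least $\frac23-\frac12-O(\kappa^{-2})\ge\frac18$. Hence $Z\ge\delta^2/16$.

- Otherwise some $s_\tau<2D$, so $d<2D$. Each of the intervals $[y-2g,y-g]$ and $[y+g,y+2g]$ contains a point of $T$. The values of $f$ at these two points differ by at least $4g|\Delta|$. So there is $\tau\in T$ with
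$$|\tau-y|\le2g,\qquad|f(\tau)|\ge2g|\Delta|. \tag{10}$$
This point has $|f(\tau)|\ge gD\delta$ and $s_\tau\le m$, where $m=6\max\{D,g^2\}$. By (9),
$$Z\ge\tfrac12\min\left\{\frac{g^2D^3}{m^3}\,\delta^2,\ \frac{gD^2}{m^2}\,\delta\right\}.$$
Both coefficients are $\Omega(1)$ because $D\ge g^{3/2}$. Hence $Z=\Omega(\delta^2)$.

This completes the proof. ∎

When the spacing of $T$ is about $\sqrt D$, a step drags the marker forward by a definite amount.

**Lemma 3.7** *Suppose also that consecutive points of $T$ in $I$ are exactly $g$ apart, that $g^2/2\le D\le27g^2$, and that $D^+\ge g^2/2$. Then*
$$q^+-q=\Omega\big(\min\{\Delta^2,\ g|\Delta|\}\big).$$

**Proof:** If $d>0$, Lemma 3.2(ii) and comparison with an integral give
$$\frac2{3D}\le\sum_{\tau\text{ near}}\frac1{d+(\tau-y)^2}\le\frac1d+\frac4{g\sqrt d}.$$
Hence $d\le O(g^2)$ in all cases. The argument for (10) used only regularity, so such a point $\tau$ exists here too. It has $s_\tau=O(g^2)$, so $\pi_\tau=\Omega(1)$ and $|r_\tau-1|=\Omega(|\Delta|/g)$. Apply (9) and (8) to this single term. ∎

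## 4 Traps at all scales

An evenly spaced set $T$ would not give Theorem 1.1. An algorithm could spend some short steps to leave the marker behind, and then pass many tangents at each step. We therefore place stretches of every spacing in a Cantor-like pattern. Whatever depth has been gained, a stretch that matches it comes soon. The algorithm must then either take many short steps or lose the depth.

### 4.1 The set T

Let $K=\lceil a/\ln n\rceil\ge\kappa^2\Lambda^2$. For $j\ge0$ put
$$g_j=2^ja,\qquad M_j=4^jaK .$$
Let $\ell$ be the largest integer with $1000g_\ell^2\le n$.

A *$j$-trap* consists of $2^jK$ consecutive intervals of length $g_j$, so its length is $M_j$. A *$0$-block* consists of two $0$-traps. For $j\ge1$, a *$j$-block* consists of a $j$-trap, four $(j-1)$-blocks and another $j$-trap, placed end to end.

By induction, a $j$-block has length $2(j+1)M_j$. For $j\le\ell$ this is at most $4g_j^2$, since $\ell+1\le\ln n$ and $K\le2a/\ln n$. The intervals inside a $j$-block have lengths between $a$ and $g_j$.

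Starting at $\lceil n/16\rceil$, lay down intervals of length $a$ to a total length $40g_\ell^2$. We call this part the *approach*. Follow it by one $\ell$-block. Let $T$ be the set of all endpoints. Since $44g_\ell^2\le0.044\,n$, we have $T\subset[n/16,n/8]$.

### 4.2 Crossing a block

All steps below are $\Lambda$-moderate.

**Definition 4.1** A *passage* through a $j$-block $[p,\bar p]$ is a run of consecutive iterates with the following properties. Each iterate has
$$y\in[\,p+M_j/4,\ \bar p-M_j/4\,],\qquad D\le n^2,\qquad q\ge\sigma(p)-20g_j^2 .$$
The first has $y\le p+M_j/2$, and the last has $y\ge\bar p-M_j/2$.

**Lemma 4.2** *A passage through a $j$-block has at least $4^j$ steps.*

**Proof:** For $j=0$ the first and last iterates differ, so there is at least one step. Let $j\ge1$, assume the lemma for $j-1$, and write $g=g_j$, $M=M_j$.

Every iterate of the passage has $\sigma(y)-q\le24g^2$, so $D\le27g^2$ by Lemma 3.2(iv). Then $H\le28g^2/a=28M/K$, and the half-length of the window satisfies
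$$\kappa\sqrt\Lambda H\le28M/\kappa\le M/100. \tag{11}$$
Also $q\ge0$, because the approach makes $\sigma(p)\ge p/2\ge20g_\ell^2$. So every iterate is $g$-regular, and every step has $|\Delta|\le M/100$ by Lemma 3.5.

Consider the initial part of the passage, up to and including the first iterate with $y\ge p+3M/4$. Its iterates and their windows lie in the first trap of the block.

*Case 1: all iterates of the initial part have $q<\sigma(p)-g^2$.* Then $\sigma(y)-q>g^2$, and Lemma 3.2(iv) gives $D\ge g^2/2$ for all of them. Lemma 3.7 applies to each step of this part. The marker rises by at most $19g^2$ in total, so
$$\sum\min\{\Delta^2,\ g|\Delta|\}=O(g^2).$$
Let $k$ be the number of these steps. Those with $|\Delta|>g$ have total length $O(g)$. By the Cauchy–Schwarz inequality, the others have total length $O(g\sqrt k)$. Together they cover at least $M/4=2^jKg/4$. Hence $2^jK=O(\sqrt k+1)$. Since $K\ge\kappa^2$, we get $k\ge4^j$.

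*Case 2: some iterate of the initial part has $q\ge\sigma(p)-g^2$.* By Lemma 3.6 and $y\ge p$, this inequality persists to the end of the passage. Let $[p_1,\bar p_1]$ be any of the four $(j-1)$-blocks. Since $p_1-p\le4g^2$, from the end of the initial part onward we have
$$q\ge\sigma(p_1)-5g^2=\sigma(p_1)-20g_{j-1}^2 .$$

The initial part ends to the left of $p_1$, and the passage ends to the right of $\bar p_1$. Take the first later iterate with $y\ge\bar p_1-M_{j-1}/2$, and the last one before it with $y\le p_1+M_{j-1}/2$. Steps have $|\Delta|\le M_{j-1}/25$, so the run between these two iterates is a passage through $[p_1,\bar p_1]$.

The four passages obtained in this way lie in disjoint intervals, so they share no step. Together they have at least $4\cdot4^{j-1}$ steps, completing the proof. ∎

### 4.3 Proof of Theorem 1.1

Take $C=16000\kappa^4$. The hypothesis $N\ge1$ implies $1000a^2\le n$, and the choice of $\ell$ gives
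$$4^\ell>\frac n{4000a^2}\ge N .$$

Let $[p,\bar p]$ be the $\ell$-block, and write $g=g_\ell$, $M=M_\ell\le g^2$. We use problem (6) with the starting point $(p^2+1,p,1)$. We must check that the algorithm cannot gain by first moving backward.

Stop the sequence after $4^\ell$ steps, or at the first iterate with $y\ge\bar p-M/2$ if this comes earlier. We claim that up to this time the $k$-th iterate satisfies
$$y\in[\,p-11g^2,\ \bar p-M/4\,],\qquad D\le n^2,\qquad q\ge\sigma(p)-2g^2-2ka^2. \tag{12}$$

At the start $y=p$ and $D\le1$, so (12) follows from Lemma 3.2(iv).

Suppose that (12) holds at an iterate before the stop. Since $ka^2\le g^2$, we have $q\ge\sigma(p)-4g^2\ge0$. Lemma 3.2(iv) has two consequences.

- We have $\sigma(y)\ge q-3g\ge\sigma(p)-5g^2$, so $y\ge p-10g^2$.
- We have $D\le27g^2$, because $\sigma(y)-q\le8g^2$.

Thus (11) holds and the iterate is $g$-regular. Lemma 3.5 gives the first two parts of (12) at the next iterate.

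For the third part there are two cases. If $y\ge p-g^2$, Lemma 3.6 gives $q^+\ge\min\{q,\ \sigma(p)-2g^2\}$. If $y<p-g^2$, the window lies in the approach, so the iterate is also $a$-regular. Lemmas 3.6 and 3.2(iv), applied with $a$ in place of $g$, give
$$q^+\ge\min\{q,\ \sigma(y)-a^2\}\ge q-2a^2 .$$
This proves (12).

Suppose that the sequence reaches $y\ge\bar p-M/2$ in fewer than $4^\ell$ steps. The run that starts at the last earlier iterate with $y\le p+M/2$ is then a passage through the $\ell$-block, contradicting Lemma 4.2.

So (12) holds for all iterates with $k\le4^\ell$. They all have $y\le n/8$, hence $z>0$, and Lemma 3.1 completes the proof. ∎

## 5 One quadratic constraint

If the parabola itself is a constraint, no traps are needed and the steps may be arbitrary. Let $E\ge n\ge100$, $\epsilon=E^{-5}$ and $R=8E^{10}$. Consider

$$\begin{array}{ll}\text{minimize}&z=v-\epsilon u\\ \text{subject to}&tv\ge u^2,\quad t\ge0,\quad v\ge0,\\ &u\ge0\quad(\text{repeated }n\text{ times}),\qquad z\le2,\qquad t+u\le R .\end{array}\tag{13}$$

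The first line of constraints is a quadratic cone. The logarithmic barrier has parameter $\nu=n+4$ and is
$$F=F_0-\ln(2-z)-\ln(R-t-u),\qquad F_0=-\ln(tv-u^2)-n\ln u .$$

We start at $(t,u,v)=(1+1/n,\,1,\,1)$. The feasible set has diameter $O(R)$ and contains a ball of radius $\Omega(1/n)$ about this point, so $L=O(\ln E)$. The starting cost is below $1$, and the feasible point $(4/\epsilon^2,\,2/\epsilon,\,1)$ has cost $-1$. As in Lemma 3.1, the gap has not been halved while $z>0$.

At an interior point put
$$y=u/v,\qquad k=tv/u^2-1>0,\qquad\gamma=2-nk<2 .$$
Initially $y=\gamma=1$. The cost is positive whenever $y\le E$.

**Lemma 5.1** *Suppose that $y\le E$ and $\gamma\ge0$. For any bi-directional step, define $\delta$ by $y/y^+=1+\delta$. Then $|\delta|\le1/2$, and with $\mu=5E^{-4}$,*
$$\gamma^+\ge(1+\delta)\gamma+n\delta^2-\mu. \tag{14}$$

**Proof:** Since $v/2\le z<2$, we have $v<4$, $u\le4E$ and $t\le8E^2$. Hence $s=R-t-u\ge R/2$.

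Measure the three coordinates in units of $u^2/v$, $u$ and $v$. This changes $F_0$ by a constant. The current point becomes $x=(1+k,1,1)$, and the new point becomes a positive multiple of
$$\hat x=\Big(\frac{1+k^+}{1+\delta},\ 1,\ 1+\delta\Big).$$
Let $J(f,g)=f_1g_3+f_3g_1-2f_2g_2$, so that $J(x,x)=2k$.

Put $\zeta=\epsilon y\le E^{-4}$. Every direction $h=(h_1,1,\zeta)$ keeps the cost constant. We choose $h_1$ so that $\nabla F(x)'h=0$. This condition reads
$$J(x,h)=-k(n-\omega),\qquad\text{where }\ \omega=u(yh_1+1)/s ,$$
or equivalently
$$h_1(1-kuy/s)=\gamma-(1+k)\zeta+ku/s .$$
The factor on the left lies in $[1/2,1]$, so $-4\zeta\le h_1\le5$. It follows that $0\le\omega\le6E^{-8}$. Write $\bar n=n-\omega$. The condition also gives $h_1=2-(1+k)\zeta-k\bar n$.

By (4), $h'\nabla^2F(x)(x^+-x)=0$. We evaluate the three terms of $F$.

- The term $-\ln(2-z)$ contributes nothing.
- The term $-\ln(R-t-u)$ contributes $\omega(s-s^+)/s$.
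- Logarithmic homogeneity gives $\nabla^2F_0(x)x=-\nabla F_0(x)$, and $\nabla F_0(x)'h=-\omega$. So $F_0$ contributes $h'\nabla^2F_0(x)x^+-\omega$.

Therefore $h'\nabla^2F_0(x)x^+=\omega s^+/s\ge0$. Writing out the Hessian,
$$\frac{J(x,h)J(x,\hat x)}{k^2}-\frac{J(h,\hat x)}k+n\ge0,$$
that is, $\bar nJ(x,\hat x)+J(h,\hat x)\le nk$. Substitute $h_1$ and $\hat x$, and multiply by $1+\delta$:
$$\bar n(k^++\delta^2)+2\delta(1+\delta)+\zeta\big(1+k^+-(1+k)(1+\delta)^2\big)\le nk(1+\delta).$$
Since $\zeta(1+k)(1+\delta)^2\le4\zeta+2\delta^2$, we obtain
$$\bar n(k^++\delta^2)\le nk(1+\delta)-2\delta+4\zeta=2-(1+\delta)\gamma+4\zeta .$$

The right side is at most $3$. Hence $k^++\delta^2\le1/4$, and $|\delta|\le1/2$. Replacing $\bar n$ by $n$ adds at most $\omega$ to the left side, and $4\zeta+\omega\le\mu$. This gives (14). ∎

**Proof of Theorem 1.2:** Let $N\le\frac n8\ln E$, so that $N\le E^2$. Assume that iterates $0,\dots,N-1$ have $y\le E$ and $\gamma\ge0$. We show that iterate $N$ does too.

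Multiplying (14) by $y^+\le2E$ gives $y^+\gamma^+\ge y\gamma-2E\mu$. Hence $y\gamma\ge1-10/E>0$ at iterate $N$, so $\gamma>0$ there.

Inequality (14) also gives $n\delta^2\le\gamma^+-\gamma+2|\delta|+\mu$. Sum over the $N$ steps and put $V=\sum|\delta|$. By the Cauchy–Schwarz inequality,
$$nV^2/N\le n\sum\delta^2\le2+2V .$$
So $V\le\max\{1,4N/n\}$. At iterate $N$,
$$\ln y=-\sum\ln(1+\delta)\le2V\le\ln E .$$

By induction, all these iterates have $y\le E$ and therefore positive cost. This completes the proof. ∎

## 6 Conclusions

Consider the best possible bi-directional method, started from the worst point of a given condition $L$. For linear programs with $L=O(\ln n)$ and $\Lambda$-moderate steps, with $\Lambda\ge3$ fixed, the number of iterations needed to halve the gap lies between $\Omega(n/\ln^2n)$ and $O(n\ln n)$. For problems with one quadratic cone constraint and unrestricted steps, the order $\nu L$ is attained.

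In both settings the assumption of a nearly central start cannot be dropped from the $O(\sqrt nL)$ analyses of primal methods in this class, such as the primal steps of [16]. To obtain that bound from an arbitrary point, one must transform the problem, change the barrier or use further directions.

Two questions are left open. First, we have not proved Theorem 1.1 for unrestricted steps, so it does not cover exact searches on linear programs, as in [7] or [9], unless their steps are moderate. Moderation enters only through Lemma 3.5. There it excludes a very long step from the immediate vicinity of a vertex of the polygon into its interior. Second, we do not know whether the logarithmic factors between the two bounds for linear programs can be removed.

## References

[1] X. Allamigeon, P. Benchimol, S. Gaubert, and M. Joswig. Log-barrier interior point methods are not strongly polynomial. *SIAM Journal on Applied Algebra and Geometry*, 2:140–178, 2018.

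[2] X. Allamigeon, S. Gaubert, and N. Vandame. No self-concordant barrier interior point method is strongly polynomial. In *Proc. STOC*, 2022. arXiv:2201.02186.

[3] K. Anstreicher. On the performance of Karmarkar's algorithm over a sequence of iterations. *SIAM Journal on Optimization*, 1:22–29, 1991.

[4] D. Bayer and J. Lagarias. The nonlinear geometry of linear programming II: Legendre transform coordinates and central trajectories. *Transactions of the AMS*, 314:527–581, 1989.

[5] D. Bertsimas and X. Luo. On the worst case complexity of potential reduction algorithms for linear programming. *Mathematical Programming*, 77:321–333, 1997.

[6] A. Deza, E. Nematollahi, and T. Terlaky. How good are interior point methods? Klee–Minty cubes tighten iteration-complexity bounds. *Mathematical Programming*, 113:1–14, 2008.

[7] C. Gonzaga. *Search Directions for Interior Linear Programming Methods.* Memorandum UCB/ERL M87/44, University of California, Berkeley, 1987. Also *Algorithmica*, 6:153–181, 1991.

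[8] D. den Hertog and C. Roos. A survey of search directions in interior point methods for linear programming. *Mathematical Programming*, 52:481–509, 1991.

[9] M. Iri and H. Imai. A multiplicative barrier function method for linear programming. *Algorithmica*, 1:455–482, 1986.

[10] S. Jiang, R. Kyng, and G. Zöcklein. *Solving Linear Programs in Truly Matrix Multiplication Time.* arXiv:2612.24403, 2026.

[11] N. Karmarkar. A new polynomial time algorithm for linear programming. *Combinatorica*, 4:373–395, 1984.

[12] Yu. Nesterov and A. Nemirovskii. *Interior-Point Polynomial Algorithms in Convex Programming.* SIAM, Philadelphia, 1994.

[13] M. J. D. Powell. On the number of iterations of Karmarkar's algorithm for linear programming. *Mathematical Programming*, 62:153–197, 1993.

[14] J. Renegar. *A Mathematical View of Interior-Point Methods in Convex Optimization.* SIAM, Philadelphia, 2001.

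[15] M. Todd and Y. Ye. A lower bound on the number of iterations of long-step primal-dual linear programming algorithms. *Annals of Operations Research*, 62:233–252, 1996.

[16] Y. Ye. An $O(n^3L)$ potential reduction algorithm for linear programming. *Mathematical Programming*, 50:239–258, 1991.
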